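\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\n}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cY}{\mathcal Y}
\newcommand{\wC}{\widehat{C}}
\newcommand{\wA}{\widehat{A}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title{On the observation time needed for sparse drift estimation in a high dimensional Ornstein-Uhlenbeck model}
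\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine the minimax rate for estimating the drift matrix of a stationary $d$-dimensional Ornstein-Uhlenbeck process at every observation horizon $T\geq1$. The drift has at most $s$ non-zero entries, where $2d\leq s\leq d^2$, and the eigenvalues of the stationary covariance lie in a fixed interval $[1/\ka,\ka]$ with $\ka>1$. In squared Frobenius norm the rate is
\[
\frac{s\log(ed^2/s)}{T}+\frac{sd}{T^2}.
\]
Hence the known sparse rate, which is the first term, is attainable if and only if $T$ is at least of order $d/\log(ed^2/s)$. The lower bound already holds for rapidly mixing models with an almost orthonormal eigenbasis. We also find the rate under any additional bound on the operator norm of the drift. Finally, we construct a drift for which the Lasso and Dantzig estimators miss the minimax rate by a power of $d$ under every choice of the tuning parameter, provided that $d/T$ and $d^2/s$ grow polynomially in $d$.
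\end{abstract}

\section{Introduction}\label{sec1}

High dimensional diffusions describe large systems of interacting agents, and their statistical analysis has developed quickly in recent years. A standard example is an interbank market. Its network of exposures is sparse, yet a few institutions may be linked to almost all others, and the number of institutions may well exceed the length of the available record. It is therefore important to know how long such a system has to be observed before its sparsity can be fully exploited.

We study this question for the $d$-dimensional stationary Ornstein-Uhlenbeck process
\begin{equation}\label{OU}
dX_t=-A_0X_t\,dt+dW_t,\qquad t\geq0,
\end{equation}
where $W$ is a standard Brownian motion, the path $(X_t)_{t\in[0,T]}$ is observed, and the unknown matrix $A_0$ has at most $s$ non-zero entries.

Ga\"iffas and Matulewicz \cite{GM19} analysed the Lasso when every row of $A_0$ is sparse, and verified the restricted eigenvalue property for symmetric $A_0$. Cio\l{}ek, Marushkevych and Podolskij \cite{CMP20} removed both restrictions. They bounded the squared Frobenius error of the Lasso and Dantzig estimators by a multiple of $s\log d/T$ once $T$ exceeds a multiple of $s\log d$. Their constants involve the stationary covariance, the spectral gap and the condition number of an eigenbasis of $A_0$. Dexheimer and Strauch \cite{DS22} sharpened the bound to the \emph{sparse rate} $s\log(ed^2/s)/T$, again for large $T$, and proved a lower bound of this order. Dexheimer and Jeszka \cite{DJ26} treat discrete observations at horizons of order at least $d\log^2d$. Marushkevych and Wallbrink \cite{MW26} show that a horizon of order $d$ suffices for the Lasso when the drift has bounded operator norm and the process starts at zero, also for fractional noise. Since stability forces $s\geq d$, all these guarantees under total sparsity need a horizon at least proportional to the dimension. The lower bound of \cite{DS22} does not indicate whether such a condition is necessary.

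We show that it is necessary up to a logarithmic factor, and we identify what happens at shorter horizons. Suppose that the spectrum of the stationary covariance lies in $[1/\ka,\ka]$ for a fixed $\ka>1$, and that $\|A_0\|_{\op}\leq L$, where $1\leq L\leq\infty$. For $d\geq128$, $2d\leq s\leq d^2$ and $T\geq1$ we prove that the minimax risk is, up to constants depending only on $\ka$,
\begin{equation}\label{psi}
\psi:=\min\Big\{dL^2,\ \frac sT\log\frac{ed^2}{s}+\frac{su}{T^2}\log\frac{ed}{u}\Big\},\qquad u:=\min\{LT,d\}.
\end{equation}
The assumptions of \cite{CMP20} do not restrict $L$. For $L=\infty$ the last term equals $sd/T^2$, and it dominates until $T$ is of order $d/\log(ed^2/s)$. Our lower bound uses only matrices for which all model constants of \cite{CMP20} are as close as we please to those of $I/2$. The long waiting time comes from the combination of the two extensions made in that paper. For symmetric drifts in our class the sparse rate is attainable for every $T\geq1$, and for drifts with at most $s/d$ entries per row it is attainable for $T\geq(s/d)\log(ed^2/s)$.

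We also show that the Lasso and Dantzig estimators lose more than the minimax rate requires. Let $L=\infty$, let $d$ be large and $\log d\leq T\leq cd$. When the tuning parameter is a large constant multiple of $\sqrt{\log d/T}$, their worst case error is of exact order $(s\log d/T)(d/T)^2$. Under any other tuning, even one that uses $A_0$, it is at least of order $(sd/T^2)\min\{d/T,(d^2/s)^{1/4}\}$.

The minimax bounds rest on two facts. First, a fast rotation can hide a large and dense row of $A_0$ from the stationary covariance and from the eigenvectors. Second, the path of one coordinate then carries information of order at most $T\tau$, rather than $T\tau^2$, about a row of large norm $\tau$. A version of the second fact also yields a self-normalised martingale inequality without the usual logarithmic loss, which we need for the matching upper bound.

Several ideas come from earlier work. The link between information and filtering errors is due to Duncan \cite{D70}. Bento, Ibrahimi and Montanari \cite{BIM11} used an identity of this type, with symmetric random drifts, to bound from below the time needed for signed support recovery. For strong couplings their bounds are likewise inversely proportional to the first power of the coupling. In discrete time, Tu, Frostig and Soltanolkotabi \cite{TFS22} found an additional dimension factor in regression on few random walk trajectories. Pathak and Ma \cite{PM24} showed that the Lasso is suboptimal on ill-conditioned regression designs, and our example shares with theirs the idea of two groups of coefficients that require different tunings. In our example the population design is almost the identity, and the ill-conditioning is created by the short record.

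In Section \ref{sec2} we define the parameter classes and the estimators. Section \ref{sec3} contains bounds for the stochastic terms which hold for all $T\geq1$. The main results are stated in Section \ref{sec4}, and the longer proofs are given in Section \ref{sec5}.

\section{The model, notation and estimators}\label{sec2}

\subsection{Notation}

For a vector or a matrix, $\|\cdot\|_p$ is the entrywise $l_p$-norm and $\|\cdot\|_0$ is the number of non-zero entries. Thus $\|\cdot\|_2$ is the Frobenius norm, while $\|\cdot\|_{\op}$ is the operator norm. Symmetric matrices are compared as quadratic forms, and $e_1,\dots,e_d$ is the canonical basis of $\R^d$. On $L^2[0,T]$ we use the unnormalised scalar product $\langle f,g\rangle_T=\int_0^Tf_tg_t\,dt$ and the norm $\|\cdot\|_T$.

A number $\ka>1$ is fixed throughout. The letters $c$ and $K$, with or without indices, denote positive constants that depend only on $\ka$. Those without an index may change from line to line. We put
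\[
\varphi(x):=x\log(ed/x)\quad(0<x\leq d),\qquad\varphi(0):=0,\qquad\gamma(n):=\min\{T,T^2/n\}\quad(n>0).
\]
The function $\varphi$ is increasing and concave, $x\leq\varphi(x)\leq d$, and $\binom dk\leq e^{\varphi(k)}$.

We use two standard inequalities. If $Z$ is a centred Gaussian element of a Hilbert space with covariance operator $\Sigma$, Gaussian concentration gives
\begin{equation}\label{gauss}
\P\Big(\big|\|Z\|-\sqrt{\tr\Sigma}\big|>\|\Sigma\|_{\op}^{1/2}(1+\sqrt{2x})\Big)\leq2e^{-x},\qquad x\geq0.
\end{equation}
For probability measures $\nu,\nu_0$ and a $\nu$-integrable function $f$, the Kullback-Leibler divergence satisfies
\begin{equation}\label{DV}
\log\int e^f\,d\nu_0\geq\int f\,d\nu-\KL(\nu\,\|\,\nu_0).
\end{equation}

\subsection{The setting and the parameter classes}

A matrix $A$ is called stable if its eigenvalues have positive real parts. The stationary law of \eqref{OU} with drift $A$ is then $\n(0,C_\infty)$, where
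\[
C_\infty=\int_0^\infty e^{-tA}e^{-tA^\top}dt,\qquad AC_\infty+C_\infty A^\top=I.
\]
We write $\P_A$ for the law of the stationary path on $[0,T]$, and we always assume that $T\geq1$. For $1\leq L\leq\infty$ define
\[
\Theta:=\{A\text{ stable}:\ \ka^{-1}I\leq C_\infty\leq\ka I\},\qquad
\Theta(s,L):=\{A\in\Theta:\ \|A\|_0\leq s,\ \|A\|_{\op}\leq L\}.
\]
Our upper bounds hold on $\Theta(s,L)$. Our lower bounds hold on the subclass $\Theta^\circ(s,L)$ of those $A\in\Theta(s,L)$ which can be written as
\[
A=P_0\,\mathrm{diag}(\theta_1,\dots,\theta_d)P_0^{-1}\quad\text{with}\quad\mathfrak{Re}(\theta_j)=\tfrac12\ \text{ for all }j,\qquad\|P_0\|_{\op}\|P_0^{-1}\|_{\op}\leq\ka.
\]
These matrices satisfy assumption (H) of \cite{CMP20}. In the notation used there, they have $\mathfrak r_0=1/2$, $\mathfrak p_0\leq\ka$ and $\ka^{-1}\leq\mathfrak k_\infty\leq\mathfrak K_\infty\leq\ka$.

\begin{lem}\label{lemsemi}
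For $A\in\Theta$ and $t\geq0$, the squared singular values of $e^{-tA}$ lie between $\ka^{-2}e^{-\ka t}$ and $\ka^2e^{-t/\ka}$.
\end{lem}

\begin{proof}
The Lyapunov equation can be written as
\begin{equation}\label{lyap}
C_\infty^{-1}A+A^\top C_\infty^{-1}=C_\infty^{-2}.
\end{equation}
Let $x_t=e^{-tA}x$ and $q(t)=x_t^\top C_\infty^{-1}x_t$. Then $q'(t)=-x_t^\top C_\infty^{-2}x_t$ lies in $[-\ka q(t),-q(t)/\ka]$. It remains to use $q(t)/\ka\leq\|x_t\|_2^2\leq\ka q(t)$.
\end{proof}

\subsection{The Lasso, Dantzig and subset selection estimators}

Set
\[
G:=\int_0^TX_tX_t^\top dt,\qquad M^i:=\int_0^TX_t\,dW^i_t,\qquad\wC_T:=\frac GT,\qquad\ep_T:=\frac1T(M^1,\dots,M^d)^\top.
\]
Let $a_i\in\R^d$ be the $i$th row of $A_0$. Given $X_0$, the negative log-likelihood is a sum over the rows of the functions
\begin{equation}\label{lik}
\mathcal L_i(a):=a^\top\!\int_0^TX_t\,dX_t^i+\frac12a^\top Ga=\mathcal L_i(a_i)+(a-a_i)^\top M^i+\frac12(a-a_i)^\top G(a-a_i).
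\end{equation}
For $\la>0$, the $i$th row of the Lasso estimator $\wA_{\rm L}(\la)$ minimises $T^{-1}\mathcal L_i(a)+\la\|a\|_1$. A Dantzig estimator $\wA_{\rm D}(\la)$ is any matrix $A$ of smallest $l_1$-norm subject to the observable constraint
\begin{equation}\label{constr}
\|(A-A_0)\wC_T+\ep_T\|_\infty\leq\la.
\end{equation}
These are the estimators of \cite{CMP20}. The Lasso estimator satisfies \eqref{constr}, and the Dantzig problem splits into rows. Hence the $l_1$-norm of each row of $\wA_{\rm D}(\la)$ is at most that of the corresponding row of $\wA_{\rm L}(\la)$.

The minimax rate will be attained by subset selection in each row, with a penalty of Birg\'e-Massart type \cite{BM01}. Let
\begin{equation}\label{subset}
\widetilde a_i\in\argmin_{a\in\R^d}\big\{\mathcal L_i(a)+2K_1\varphi(\|a\|_0)\big\},
\end{equation}
where $K_1$ is the constant in Corollary \ref{corstoch} below. The $i$th row $\widehat a_i$ of the estimator $\wA_{\rm S}$ is the projection of $\widetilde a_i$ onto the centred Euclidean ball of radius $L$. This estimator does not use $s$. We make no claim that it can be computed efficiently.

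\section{Bounds for the stochastic terms at all horizons}\label{sec3}

When $T$ is much smaller than $d$, the matrix $\wC_T$ need not be close to $C_\infty$. The bounds of this section do not rely on such an approximation, and they do not depend on $\|A_0\|_{\op}$.

\subsection{Sparse eigenvalues}

\begin{prop}\label{propeig}
Let $A_0\in\Theta$, $k\in\{1,\dots,d\}$ and $n\geq\varphi(k)$. With probability at least $1-2e^{-n}$,
\[
v^\top Gv\geq c\,\gamma(n)\|v\|_2^2\qquad\text{for all }v\in\R^d\text{ with }\|v\|_0\leq k.
\]
\end{prop}

\begin{proof}
See Section \ref{sec5.1}.
\end{proof}

The restricted eigenvalue in \cite{CMP20} is the infimum of $\tr(V\wC_TV^\top)/\|V\|_2^2$ over a cone that contains all non-zero $s$-sparse matrices $V$. As $s\geq d$, the cone contains every matrix with a single non-zero row, so the infimum equals $\la_{\min}(\wC_T)$; compare \cite[Remark 3.8]{MW26}. Taking $k=n=d$ we obtain
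\begin{equation}\label{RE}
\P\big(\la_{\min}(\wC_T)\geq c\min\{1,T/d\}\big)\geq1-2e^{-d}.
\end{equation}
Theorem \ref{thmlasso} will show that the order $T/d$ cannot be improved.

\subsection{The martingale term}

Fix a row $i$. The part of $X$ which is driven by $W^i$ is
\begin{equation}\label{defU}
U_t:=\int_0^te^{-(t-r)A_0}e_i\,dW_r^i.
\end{equation}
Let $\Sigma_v$ be the covariance operator of the process $v^\top U$ on $L^2[0,T]$. The next lemma limits the dependence between the regressors and the noise. Its essential feature is the linear growth in $\|v\|_2$.

\begin{lem}\label{leminfo}
For $A_0\in\Theta$ and $v\in\R^d$ we have $\log\det(I+\Sigma_v)\leq\ka T\min\{\|v\|_2^2,\,2\|v\|_2\}$.
\end{lem}

\begin{proof}
Since $\Cov(U_t)\leq C_\infty$, we have $\log\det(I+\Sigma_v)\leq\tr\Sigma_v\leq\ka T\|v\|_2^2$.

For the second bound let $v\neq0$, and consider the observation $dO_t=v^\top U_t\,dt+d\beta_t$ with an independent Brownian motion $\beta$. Expanding in an eigenbasis of $\Sigma_v$, we see that the smallest mean squared $\|\cdot\|_T$-error in estimating $v^\top U$ from $O$ is $\tr(\Sigma_v(I+\Sigma_v)^{-1})$. One possible estimator is $v^\top\widehat U$, where
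\[
d\widehat U_t=-A_0\widehat U_t\,dt+g\,(dO_t-v^\top\widehat U_t\,dt),\qquad\widehat U_0=0,\qquad g:=C_\infty v/\|v\|_2.
\]
The error $D=U-\widehat U$ solves $dD_t=-(A_0+gv^\top)D_t\,dt+e_i\,dW_t^i-g\,d\beta_t$ with $D_0=0$. By It\^o's formula and \eqref{lyap},
\[
\frac d{dt}\E[D_t^\top C_\infty^{-1}D_t]\leq-\frac{2\E[(v^\top D_t)^2]}{\|v\|_2}+e_i^\top C_\infty^{-1}e_i+\frac{v^\top C_\infty v}{\|v\|_2^2}\leq-\frac{2\E[(v^\top D_t)^2]}{\|v\|_2}+2\ka.
\]
Hence $\tr(\Sigma_v(I+\Sigma_v)^{-1})\leq\E\|v^\top D\|_T^2\leq\ka T\|v\|_2$. Applying this to the vectors $\sqrt r\,v$ gives
\[
\log\det(I+\Sigma_v)=\int_0^1\tr\big(r\Sigma_v(I+r\Sigma_v)^{-1}\big)\frac{dr}r\leq2\ka T\|v\|_2.\qedhere
\]
\end{proof}

\begin{prop}\label{propmart}
Let $A_0\in\Theta$, $i,k\in\{1,\dots,d\}$ and $n\geq\varphi(k)$. With probability at least $1-e^{-n}$,
\[
(v^\top M^i)^2\leq Kn\big(v^\top Gv+\gamma(n)\|v\|_2^2\big)\qquad\text{for all }v\in\R^d\text{ with }\|v\|_0\leq k.
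\]
\end{prop}

\begin{proof}
See Section \ref{sec5.2}.
\end{proof}

The proof uses the method of mixtures \cite{DKL04,APS11} in variational form (cf.\ \cite{Z25}). A direct application of that method, with the determinant bounded through the trace, would add a term of order $k\log(e+n/T)$ to $n$ and would not give the rate \eqref{psi}.

\begin{cor}\label{corstoch}
There is a constant $K_1$ with the following property. Let $A_0\in\Theta$, $i\in\{1,\dots,d\}$ and $x\geq0$, and put $n_v:=\varphi(\|v\|_0)+x$. With probability at least $1-2e^{-x}$, all $v\neq0$ satisfy
\[
v^\top Gv\geq c\,\gamma(n_v)\|v\|_2^2\qquad\text{and}\qquad(v^\top M^i)^2\leq K_1n_v\,v^\top Gv.
\]
In particular, $G$ is almost surely positive definite.
\end{cor}

\begin{proof}
Apply Propositions \ref{propeig} and \ref{propmart} with $n=\varphi(k)+x$ for each $k$. The exceptional probabilities sum to at most $3e^{-x}\sum_{k\geq1}e^{-k}\leq2e^{-x}$.
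\end{proof}

\section{The minimax rate and error bounds for the Lasso and Dantzig estimators}\label{sec4}

\subsection{Rows hidden by a rotation}

Let $h<d$ be a positive even integer, and let $J\in\R^{h\times h}$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For $\omega>0$ and $\Delta\in\R^{h\times(d-h)}$ define
\begin{equation}\label{Aom}
A(\omega,\Delta):=\frac12I+\begin{pmatrix}\omega J&\Delta\\0&0\end{pmatrix}.
\end{equation}
This matrix has $d+h+\|\Delta\|_0$ non-zero entries. We write the corresponding process as $X=(R,Y)$ with $R_t\in\R^h$. The coordinates of $Y$ are independent scalar Ornstein-Uhlenbeck processes with covariance function $e^{-|t|/2}$. Define $\eta\in(0,1)$ by $(1+\eta)^4=\min\{\ka,1.1\}$.

\begin{lem}\label{lemhide}
If $\|\Delta\|_{\op}\leq\eta\omega$, then $A(\omega,\Delta)\in\Theta^\circ(d^2,\infty)$ and $\KL(\n(0,C_\infty)\,\|\,\n(0,I))\leq h/100$.
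\end{lem}

\begin{proof}
Since $J^2=-I$, we have
\[
A(\omega,\Delta)=PA(\omega,0)P^{-1},\qquad P^{\pm1}=\begin{pmatrix}I&\pm J\Delta/\omega\\0&I\end{pmatrix},\qquad\|P\|_{\op}\|P^{-1}\|_{\op}\leq(1+\eta)^2.
\]
The matrix $A(\omega,0)-I/2$ is skew-symmetric. This gives the conditions on the eigenvalues and the eigenbasis. It also shows that the singular values of $e^{t/2}e^{-tA(\omega,\Delta)}$ lie between $(1+\eta)^{-2}$ and $(1+\eta)^2$, so that $(1+\eta)^{-4}I\leq C_\infty\leq(1+\eta)^4I$.

The lower right block of $C_\infty$ is the identity. Hence at most $2h$ eigenvalues $\mu_j$ of $C_\infty$ differ from $1$, each by at most $0.1$. The divergence equals $\frac12\sum_j(\mu_j-1-\log\mu_j)\leq\frac12\sum_j(\mu_j-1)^2\leq h/100$.
\end{proof}

The divergence between two models of the form \eqref{Aom} grows quadratically with the difference of their drifts. They are all much closer to a suitable law outside the model.

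\begin{lem}\label{lemKL}
Fix $h$, $\omega$ and $\tau>0$. There is a probability measure $\Q$ on the path space such that
\[
\KL(\P_{A(\omega,\Delta)}\,\|\,\Q)\leq h\Big(T\min\{\tau,\tau^2\}+\frac1{100}\Big)
\]
whenever $\|\Delta\|_{\op}\leq\eta\omega$ and all rows of $\Delta$ have Euclidean norm $\tau$.
\end{lem}

\begin{proof}
Put $O_t:=R_t-R_0+\int_0^t(I/2+\omega J)R_r\,dr$. The path $X$ and the triple $(X_0,Y,O)$ determine each other through maps that do not involve $\Delta$. Under $\P_{A(\omega,\Delta)}$,
\[
dO^i_t=f^i_t\,dt+dW^i_t,\qquad f^i:=-(\Delta Y)^i,\qquad i\leq h,
\]
and $W^1,\dots,W^h$ are independent of $(X_0,Y)$.

For $g\geq0$ let $\widehat f^i_t:=g\int_0^te^{-(1/2+g)(t-r)}dO^i_r$. We define $\Q$ as follows. The vector $X_0$ is standard normal, $Y$ evolves from $Y_0$ as before, and $O$ solves the linear equations $dO^i_t=\widehat f^i_t\,dt+dB^i_t$, where $B$ is a Brownian motion independent of $(X_0,Y)$. The chain rule, Girsanov's theorem and Lemma \ref{lemhide} give
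\[
\KL(\P_{A(\omega,\Delta)}\,\|\,\Q)\leq\frac h{100}+\frac12\sum_{i=1}^h\E\|f^i-\widehat f^i\|_T^2,
\]
with the expectation taken under $\P_{A(\omega,\Delta)}$.

Under this law $df^i_t=-\frac12f^i_t\,dt+\tau\,d\beta_t$ for a Brownian motion $\beta$ independent of $W^i$. Thus $D=f^i-\widehat f^i$ satisfies $dD_t=-(\frac12+g)D_t\,dt+\tau\,d\beta_t-g\,dW^i_t$ and $\E[D_0^2]=\tau^2$. Integrating the equation $\frac d{dt}\E[D_t^2]=-(1+2g)\E[D_t^2]+\tau^2+g^2$ yields
\[
\E\|D\|_T^2\leq\frac{\tau^2+T(\tau^2+g^2)}{1+2g}.
\]
As $T\geq1$, this is at most $2T\tau^2$ for $g=0$ and at most $2T\tau$ for $g=\tau$.
\end{proof}

\subsection{The minimax rate}

The following lower bound is the main result of the paper. Recall the definition of $\psi$ in \eqref{psi}.

\begin{theo}\label{thmlower}
Let $d\geq128$, $2d\leq s\leq d^2$, $T\geq1$ and $1\leq L\leq\infty$. Every estimator $\wA$ based on $(X_t)_{t\in[0,T]}$ satisfies
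\[
\sup_{A\in\Theta^\circ(s,L)}\P_A\big(\|\wA-A\|_2^2\geq c\,\psi\big)\geq\frac34.
\]
\end{theo}

\begin{proof}
See Section \ref{sec5.3}.
\end{proof}

The bound is attained on the larger class.

\begin{theo}\label{thmupper}
Let $d\leq s\leq d^2$, $T\geq1$, $1\leq L\leq\infty$ and $A_0\in\Theta(s,L)$. With $k_i:=\|a_i\|_0$, it holds that
\begin{equation}\label{row}
\E\|\widehat a_i-a_i\|_2^2\leq K\min\Big\{L^2,\ \frac{\varphi(k_i)}T+\frac{\varphi(k_i)^2}{T^2}\Big\},\qquad i=1,\dots,d.
\end{equation}
Moreover, $\E\|\wA_{\rm S}-A_0\|_2^2\leq K\psi$.
\end{theo}

\begin{proof}
Stability implies that $k_i\geq1$. Put $v=\widetilde a_i-a_i$ and $\widetilde k=\|\widetilde a_i\|_0$. We work on the event of Corollary \ref{corstoch} and may assume that $v\neq0$. Since $\varphi$ is increasing and concave, $n_v\leq\varphi(\widetilde k)+\varphi(k_i)+x$. By \eqref{lik} and \eqref{subset},
\[
\tfrac12v^\top Gv+2K_1\varphi(\widetilde k)\leq|v^\top M^i|+2K_1\varphi(k_i)\leq\tfrac14v^\top Gv+K_1n_v+2K_1\varphi(k_i).
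\]
Therefore $\frac14v^\top Gv+K_1\varphi(\widetilde k)\leq3K_1(\varphi(k_i)+x)$. In particular $n_v\leq4(\varphi(k_i)+x)$, and the eigenvalue bound gives
\[
\|v\|_2^2\leq K\Big(\frac{\varphi(k_i)+x}T+\frac{(\varphi(k_i)+x)^2}{T^2}\Big)
\]
with probability at least $1-2e^{-x}$. Integrating over $x$ and using $\|\widehat a_i-a_i\|_2\leq\min\{\|v\|_2,2L\}$ proves \eqref{row}.

Now let $w_i:=\min\{LT,\varphi(k_i)\}\leq u$. Summing \eqref{row} over $i$ we obtain
\[
\E\|\wA_{\rm S}-A_0\|_2^2\leq K\min\Big\{dL^2,\ \frac1T\sum_i\varphi(k_i)+\frac1{T^2}\sum_iw_i^2\Big\}.
\]
By Jensen's inequality $\sum_i\varphi(k_i)\leq d\varphi(s/d)=s\log(ed^2/s)$. The function $w\mapsto w/\log(ed/w)$ increases on $(0,d]$. Hence, with $y=\log(ed/k_i)\geq1$,
\[
w_i^2=\varphi(w_i)\frac{w_i}{\log(ed/w_i)}\leq\varphi(u)\frac{\varphi(k_i)}{\log(ed/\varphi(k_i))}=\varphi(u)\frac{k_iy}{y-\log y}\leq2k_i\varphi(u).
\]
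Thus $\sum_iw_i^2\leq2s\varphi(u)$, which proves the second claim.
\end{proof}

\begin{cor}\label{corrate}
Let $d\geq128$, $2d\leq s\leq d^2$ and $T\geq1$. Up to constants depending only on $\ka$,
\[
\inf_{\wA}\sup_{A\in\Theta(s,\infty)}\E_A\|\wA-A\|_2^2\asymp\frac{s\log(ed^2/s)}T+\frac{sd}{T^2},
\]
and the same holds for $\Theta^\circ(s,\infty)$. On either class the sparse rate is attainable if and only if $T$ is at least of order $d/\log(ed^2/s)$.
\end{cor}

\begin{proof}
Take $L=\infty$, so that $u=d$, in Theorems \ref{thmlower} and \ref{thmupper}.
\end{proof}

Let us look at three special cases. Suppose first that $L$ is a constant. If $s/T\leq dL^2$, the last term in \eqref{psi} is at most $(sL/T)\log(eLd^2/s)$. It follows that $\psi$ is of order $\min\{d,s\log(ed^2/s)/T\}$ for all $T\geq1$. The resulting upper bound covers the symmetric drifts in $\Theta(s,\infty)$, because they equal $C_\infty^{-1}/2$ and have norm at most $\ka/2$.

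Suppose next that every row has at most $s/d$ non-zero entries. Then \eqref{row} gives the sparse rate for all $T\geq\varphi(s/d)$, whatever the operator norm. When $s$ is proportional to $d$, passing from row sparsity to total sparsity thus raises the required horizon from at most order $\log d$ to order $d/\log d$.

Finally, the loss does not need a very fast rotation. For $s=2d$, $T=\sqrt d$ and $1\leq L\leq d^{1/4}$, the rate $\psi$ is of order $L$ times the sparse rate.

\subsection{Properties of the Lasso and Dantzig estimators}

We first record what the usual argument (cf.\ \cite{BRT09,CMP20}) yields when it is combined with \eqref{RE}.

\begin{prop}\label{proplasso}
Let $d\geq3$, $T\geq\log d$, $A_0\in\Theta(s,\infty)$ and $\la\geq K_2\sqrt{\log d/T}$, where $K_2\geq1$ is a suitable constant. With probability at least $1-6/d$, both $\wA=\wA_{\rm L}(\la)$ and $\wA=\wA_{\rm D}(\la)$ satisfy
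\[
\|\wA-A_0\|_2^2\leq Ks\la^2(1+d/T)^2.
\]
\end{prop}

\begin{proof}
By Lemma \ref{lemsemi} the covariance function of $X^j$ is bounded by $\ka^2e^{-|t|/(2\ka)}$. Its covariance operator therefore has norm at most $4\ka^3$, and its trace is at most $\ka T$. By \eqref{gauss}, $\max_jG_{jj}\leq KT$ with probability at least $1-2/d$. For large $K_2$ the exponential martingale inequality gives
\[
\P\big(|M^i_j|\geq T\la/2,\ G_{jj}\leq KT\big)\leq2\exp\big(-T\la^2/(8K)\big)\leq2d^{-3}.
\]
Hence, with probability at least $1-6/d$, the event in \eqref{RE} occurs and $\|\ep_T\|_\infty\leq\la/2$.

Let $V=\wA-A_0$, and let $V'$ and $V''$ be its parts on and off the support of $A_0$. Comparing $\wA$ with $A_0$ in either optimisation problem gives $\|V''\|_1\leq3\|V'\|_1$, so that $\|V\|_1\leq4\sqrt s\|V\|_2$. By \eqref{constr}, $\|V\wC_T\|_\infty\leq3\la/2$. Thus $\la_{\min}(\wC_T)\|V\|_2^2\leq\tr(V\wC_TV^\top)\leq6\la\sqrt s\|V\|_2$.
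\end{proof}

The factor $(d/T)^2$ is really present, and no other tuning removes the loss.

\begin{theo}\label{thmlasso}
There are constants $d_0$ and $c_0>0$, depending only on $\ka$, with the following property. For $d\geq d_0$, $2d\leq s\leq d^2$ and $1\leq T\leq c_0d$ there is a matrix $A_0\in\Theta^\circ(s,\infty)$ such that, with probability at least $3/4$, we have $\la_{\min}(\wC_T)\leq KT/d$ and, for both $\wA=\wA_{\rm L}$ and $\wA=\wA_{\rm D}$,
\begin{align}
\inf_{\la\geq\sqrt{\log d/T}}\|\wA(\la)-A_0\|_2^2&\geq c\,\frac{s\log d}T\Big(\frac dT\Big)^2,\label{las1}\\
\inf_{\la>0}\|\wA(\la)-A_0\|_2^2&\geq c\,\frac{sd}{T^2}\min\Big\{\frac dT,\Big(\frac{d^2}s\Big)^{1/4}\Big\}.\label{las2}
\end{align}
\end{theo}

\begin{proof}
See Section \ref{sec5.4}.
\end{proof}

The range in \eqref{las1} contains all tuning parameters allowed in \cite{CMP20}. Together with Proposition \ref{proplasso}, this shows that the horizon required there for a Frobenius bound of order $s\log d/T$ can be reduced to order $d$ and no further. The same is true of the restricted eigenvalue property. If $s\leq d^{2-\epsilon}$ and $T\leq d^{1-\epsilon}$ for a fixed $\epsilon>0$, the right side of \eqref{las2} exceeds the minimax rate by a factor of order at least $d^{\epsilon/4}$. We do not claim that the exponent $1/4$ is sharp.

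\section{Proofs}\label{sec5}

\subsection{Proof of Proposition \ref{propeig}}\label{sec5.1}

Let $N:=\lceil\max\{K_0n,T\}\rceil$, where $K_0$ is a large constant, and let $\delta:=T/N\leq1$. Denote by $\mathcal G$ the $\sigma$-field generated by $X_0,X_\delta,\dots,X_{N\delta}$, and write $X=\overline X+B$ with $\overline X_t=\E[X_t\,|\,\mathcal G]$. The centred Gaussian process $B$ is independent of $\mathcal G$. By the Markov property its restrictions to the $N$ grid intervals are independent.

Put $C_r:=\int_0^re^{-tA_0}e^{-tA_0^\top}dt$. Gaussian conditioning gives, for $0<r<\delta$,
\[
\Cov(B_{j\delta+r})=\Big(C_r^{-1}+e^{-(\delta-r)A_0^\top}C_{\delta-r}^{-1}e^{-(\delta-r)A_0}\Big)^{-1}.
\]
By Lemma \ref{lemsemi} we have $crI\leq C_r\leq\ka^2rI$ for $r\leq1$. Hence this covariance is at most $\ka^2\delta I$, and it is at least $c\delta I$ when $\delta/3\leq r\leq2\delta/3$. For a unit vector $v$, the covariance operator of $v^\top B$ therefore consists of $N$ diagonal blocks, each with trace in $[c_1\delta^2,\ka^2\delta^2]$.

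Fix $S\subset\{1,\dots,d\}$ with $|S|=k$. Let $\Pi$ be the projection in $L^2[0,T]$ onto the orthogonal complement of the functions $\overline X^j$, $j\in S$. For a unit vector $v$ supported on $S$ we have
\[
(v^\top Gv)^{1/2}=\|v^\top X\|_T\geq\|\Pi(v^\top B)\|_T.
\]
Given $\mathcal G$, the element $\Pi(v^\top B)$ is centred Gaussian. Its covariance has norm at most $\ka^2\delta^2$ and trace between $(c_1N-\ka^2k)\delta^2$ and $\ka^2N\delta^2$. Recall that $N\geq K_0k$. By \eqref{gauss} there are constants $c_2\leq1$ and $c_3$, not depending on $K_0$, such that for all large $K_0$
\[
c_2\delta\sqrt N\leq\|\Pi(v^\top B)\|_T\leq2\ka\delta\sqrt N
\]
with probability at least $1-2e^{-c_3N}$.

Take an $\epsilon$-net of the unit sphere of $\R^S$ with $\epsilon=c_2/(8\ka)$ and at most $(3/\epsilon)^k$ points. If both inequalities hold on the net, the linear map $v\mapsto\Pi(v^\top B)$ has norm at most $4\ka\delta\sqrt N$ on $\R^S$. The lower bound then holds on the whole sphere with $c_2/2$ in place of $c_2$. The nets for all sets $S$ together contain at most $e^{Kn}$ points, so the exceptional probability is at most $2e^{-n}$ when $K_0$ is large. Since $\delta^2N=T^2/N\geq c\gamma(n)$, the proof is complete.

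\subsection{Proof of Proposition \ref{propmart}}\label{sec5.2}

Write $\gamma=\gamma(n)$ and note that $n\geq k\geq1$. The process $X-U$, with $U$ from \eqref{defU}, is a function of $X_0$ and $(W^j)_{j\neq i}$. We condition on these variables. Then $X-U$ is deterministic, while $W^i$ is still a Brownian motion.

Fix $S$ with $|S|=k$. Let $\cY\subset L^2[0,T]$ be the span of the functions $X^j-U^j$, $j\in S$, and let $P$ be the orthogonal projection onto $\cY$. For an adapted process $f$ put $\ell(f):=\int_0^Tf_t\,dW^i_t-\frac12\|f\|_T^2$, so that $\E[e^{\ell(f)}]\leq1$. Define
\[
Z(v):=\sup_{y\in\cY}\big\{\ell(y+v^\top U)-\|y+v^\top U\|_T^2\big\},\qquad v\in\R^S.
\]
Here the stochastic integral is a linear form in the finite dimensional variable $(y,v)$, so it is defined for all $(y,v)$ simultaneously. The choice $y=v^\top(X-U)$ shows that
\begin{equation}\label{Zdom}
v^\top M^i-\tfrac32v^\top Gv\leq Z(v).
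\end{equation}

\medskip\noindent\emph{Step 1: a fixed vector $v$.} Put $f=v^\top U$ and $\Gamma:=I+P\Sigma_vP$, regarded as an operator on $\cY$. The mixture $\Lambda:=\int e^{\ell(y+f)}\,\n(0,\Gamma)(dy)$ has expectation at most $1$. We apply \eqref{DV} with $\nu=\n(y,I)$. Since $\Gamma\geq I$ and $\dim\cY\leq k$, we obtain for all $y\in\cY$
\[
\log\Lambda\geq\ell(y+f)-\frac k2-\frac12\log\det\Gamma-\frac12\langle y,\Gamma^{-1}y\rangle_T.
\]
Let $q:=\langle Pf,\Gamma^{-1}Pf\rangle_T$. Writing $y=P(y+f)-Pf$ we get $\frac12\langle y,\Gamma^{-1}y\rangle_T\leq\|y+f\|_T^2+q$. Consequently,
\[
Z(v)\leq\log\Lambda+q+\frac k2+\frac12\log\det\Gamma.
\]
The centred Gaussian vector $Pf$ has covariance at most $\Gamma$, so $\E[e^{q/4}]\leq2^{k/2}$. By the min-max principle and Lemma \ref{leminfo},
\[
\log\det\Gamma\leq\log\det(I+\Sigma_v)\leq\ka(n+\gamma\|v\|_2^2).
\]
Here we used the quadratic bound if $\gamma=T$, and the inequality $2T\|v\|_2\leq n+T^2\|v\|_2^2/n$ otherwise. Put $\widetilde Z(v):=Z(v)-\ka\gamma\|v\|_2^2/2$. H\"older's inequality with exponents $5$ and $5/4$ gives
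\begin{equation}\label{Zmom}
\E\big[e^{\widetilde Z(v)/5}\big]\leq2^{2k/5}e^{(k+\ka n)/10}\leq e^{\ka n}.
\end{equation}

\medskip\noindent\emph{Step 2: all vectors in $\R^S$.} Substituting $y-P(v^\top U)$ for $y$ in the supremum shows that $Z$ is a quadratic polynomial in $v$, with quadratic part $-\frac32\|(I-P)(v^\top U)\|_T^2$. Let $U^S$ consist of the coordinates of $U$ in $S$, and put
\[
Q:=\Cov(U_T^S),\qquad H:=\gamma I+TQ,\qquad q':=\int_0^T(U^S_t)^\top H^{-1}U^S_t\,dt.
\]
For $\nu=\n(v,H^{-1})$ and $\nu_0=\n(0,\gamma^{-1}I)$ we then have
\[
\int\widetilde Z\,d\nu\geq\widetilde Z(v)-\frac32q'-\frac{\ka k}2,\qquad
\KL(\nu\,\|\,\nu_0)\leq\frac12\log\det(H/\gamma)+\frac\gamma2\|v\|_2^2.
\]
Lemma \ref{lemsemi} gives $\tr Q\leq\ka^3$, and $T/\gamma=\max\{1,n/T\}\leq n$. Hence $\log\det(H/\gamma)\leq\ka^3n$. With $\Lambda':=\int e^{\widetilde Z/5}d\nu_0$, inequality \eqref{DV} yields, for all $v\in\R^S$ simultaneously,
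\begin{equation}\label{Zunif}
Z(v)\leq5\log\Lambda'+\tfrac32q'+K(n+\gamma\|v\|_2^2).
\end{equation}

By \eqref{Zmom} we have $\E[\Lambda']\leq e^{\ka n}$. Since $T\Cov(U_t^S)\leq TQ\leq H$, Jensen's inequality gives
\[
\E[e^{q'/4}]\leq\frac1T\int_0^T\E\exp\Big(\frac T4(U_t^S)^\top H^{-1}U_t^S\Big)dt\leq2^{k/2}.
\]
By Markov's inequality, $\log\Lambda'\leq(\ka+3)n$ and $q'\leq14n$ outside an event of probability at most $2e^{-3n}$. There are at most $e^n$ sets $S$, and $2e^{-2n}\leq e^{-n}$. Thus \eqref{Zdom} and \eqref{Zunif} show that, with probability at least $1-e^{-n}$,
\[
v^\top M^i\leq K\big(n+v^\top Gv+\gamma\|v\|_2^2\big)\qquad\text{whenever }\|v\|_0\leq k.
\]
Replacing $v$ by $tv$ and optimising over $t\in\R$ proves the proposition.

\subsection{Proof of Theorem \ref{thmlower}}\label{sec5.3}

For real $k\in(0,d]$ define
\[
b(k):=\min\Big\{d,\frac sk\Big\}\min\Big\{L^2,\ \frac{\varphi(k)}T+\frac{\varphi(k)^2}{T^2}\Big\}.
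\]
We first prove the theorem with $b(k)$ in place of $\psi$, for an integer $1\leq k\leq d/128$.

\medskip\noindent\emph{Step 1: the hypotheses.} Put
\[
m:=2\lfloor d/(4k)\rfloor,\qquad p:=\min\{k,\lfloor s/(2d)\rfloor\},\qquad h:=pm,\qquad N:=hk.
\]
Then $m\geq64$ and $d/(4k)\leq m\leq d/(2k)$. It follows that
\begin{equation}\label{sizes}
h\leq km\leq\frac d2,\qquad64\leq N\leq\frac s4,\qquad h\geq\frac1{16}\min\Big\{d,\frac sk\Big\},\qquad k\log m\geq\frac{\varphi(k)}2.
\end{equation}
A \emph{pattern} $\pi$ is a $p\times k$ array of $m\times m$ permutation matrices, padded with zero columns to the size $h\times(d-h)$. It has $k$ ones in each row and at most $k$ ones in each column.

We use the following result of Marcus, Spielman and Srivastava \cite{MSS15}: the edges of any graph can be signed so that the largest eigenvalue of the signed adjacency matrix is at most the largest root of the matching polynomial. If all degrees are at most $k$, this root is at most $2\sqrt k$ by the Heilmann-Lieb theorem \cite{HL72}. For a bipartite graph the largest eigenvalue is the operator norm of the signed biadjacency matrix. We can therefore fix, for each pattern $\pi$, a signed version $\widetilde\pi$ with $\|\widetilde\pi\|_{\op}\leq2\sqrt k$. Set
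\[
x:=\frac{k\log m}{50T},\qquad\tau:=\min\Big\{\frac{\eta L}8,\max\{x,\sqrt x\}\Big\},\qquad A_\pi:=A\Big(\frac{2\tau}\eta,\frac{\tau}{\sqrt k}\,\widetilde\pi\Big).
\]
We have $\|A_\pi\|_0=d+h+N\leq s$ and $\|A_\pi\|_{\op}\leq\frac12+2\tau/\eta+2\tau\leq L$. By Lemma \ref{lemhide}, $A_\pi\in\Theta^\circ(s,L)$. Since $\min\{\tau,\tau^2\}\leq x$, Lemma \ref{lemKL} provides a single law $\Q$ with
\begin{equation}\label{KLpi}
\KL(\P_{A_\pi}\,\|\,\Q)\leq\frac{N\log m}{50}+\frac N{100}\qquad\text{for all }\pi.
\end{equation}

\medskip\noindent\emph{Step 2: Fano's argument.} Let $\pi$ be uniformly distributed on the patterns. The number $F$ of fixed points of a uniform permutation of $m$ points satisfies $\E[z^F]=\sum_{j=0}^m(z-1)^j/j!\leq e^z$ for $z\geq1$. The number of ones that $\pi$ shares with a given pattern is a sum of $N/m$ independent copies of $F$. Taking $z=m/2$, we see that it exceeds $N/2$ with probability at most $(2e/m)^{N/2}\leq m^{-N/4}$.

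If $\pi$ and $\pi'$ share at most $N/2$ ones, then $\|A_\pi-A_{\pi'}\|_2^2\geq N\tau^2/k=h\tau^2$. Hence the event $\mathcal E:=\{\|\wA-A_\pi\|_2^2<h\tau^2/4\}$ has probability at most $m^{-N/4}$ when the path is drawn from $\Q$ independently of $\pi$. Let $\varrho$ be its probability when the path is drawn from $\P_{A_\pi}$. The data processing inequality for the indicator of $\mathcal E$, together with \eqref{KLpi}, gives
\[
\varrho\,\frac{N\log m}4-\log2\leq\frac{N\log m}{50}+\frac N{100}.
\]
As $m,N\geq64$, we get $\varrho\leq1/4$. So for some $\pi$ the squared error is at least $h\tau^2/4$ with $\P_{A_\pi}$-probability at least $3/4$. By \eqref{sizes} we have $h\tau^2\geq c\,b(k)$.

\medskip\noindent\emph{Step 3: the choice of $k$.} For real $k\in(0,d]$ let $k':=\max\{1,\lfloor k/128\rfloor\}$. Then $k'\leq d/128$, $\varphi(k')\geq\varphi(k)/256$ and $\min\{d,s/k'\}\geq\min\{d,s/k\}$. Hence $b(k')\geq c\,b(k)$, and the conclusion of Step 2 holds for every real $k\in(0,d]$.

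The choice $k_1=s/d$ gives
\[
b(k_1)\geq\min\{dL^2,\ s\log(ed^2/s)/T\}.
\]
The choice $k_2=u/\log(ed/u)$ satisfies $k_2\leq u$, so that $\varphi(k_2)\geq u$. Since also $L\geq u/T$, we obtain
\[
b(k_2)\geq\min\Big\{\frac{du^2}{T^2},\frac{s\varphi(u)}{T^2}\Big\}\geq\min\Big\{dL^2,\frac{s\varphi(u)}{T^2}\Big\}.
\]
The last inequality is an equality if $u=LT$, and it follows from $s\leq d^2$ if $u=d$. Thus $\max\{b(k_1),b(k_2)\}\geq\psi/2$, which completes the proof.

\subsection{Proof of Theorem \ref{thmlasso}}\label{sec5.4}

Throughout the proof $d$ is large. Put $h:=2\lceil s/(8d)\rceil$ and $n:=\lfloor d/4\rfloor$. Then $s/(4d)\leq h\leq s/d$ and $h+2n\leq d$. Choose disjoint sets $\cS,\cI\subset\{h+1,\dots,d\}$ of size $n$. Let $A_0=A(\omega,\Delta)$, where $\Delta$ has the entry $\alpha>0$ everywhere in the columns belonging to $\cS$ and vanishes elsewhere. We will first choose $\alpha$ and then $\omega\geq\|\Delta\|_{\op}/\eta$. Since $\|A_0\|_0=d+h(n+1)\leq s$, Lemma \ref{lemhide} gives $A_0\in\Theta^\circ(s,\infty)$.

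We keep the notation $X=(R,Y)$ and write $X^\cS$ for the coordinates in $\cS$. The law of $Y$ does not depend on $\alpha$ or $\omega$. We show that a large $\la$ shrinks the first $h$ rows too much, while a small $\la$ overfits the rows in $\cI$.

\medskip\noindent\emph{Step 1: a flat direction.} Divide $[0,T]$ into $N:=\lfloor n/100\rfloor-1$ equal intervals. Let $z\in\R^\cS$ be the projection of $\mathbf1=(1,\dots,1)^\top$ onto the orthogonal complement of the $N+1$ values of $X^\cS$ at the grid points. We regard $z$ as an element of $\R^d$. By rotation invariance, $\E\|\mathbf1-z\|_2^2=N+1\leq n/100$.

Given the grid values, $X_t^\cS$ has its mean in their span and covariance at most $(T/N)I$. So the conditional expectation of $z^\top\wC_Tz$ is at most $(T/N)\|z\|_2^2$. By Markov's inequality, with probability at least $0.96$,
\begin{equation}\label{flat}
\mathbf1^\top z=\|z\|_2^2\geq\frac n2,\qquad z^\top\wC_Tz\leq\rho\|z\|_2^2,\qquad\text{where }\rho:=\frac{50T}N\leq\frac{KT}d.
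\end{equation}
This proves the bound on $\la_{\min}(\wC_T)$.

\medskip\noindent\emph{Step 2: large $\la$.} By Corollary \ref{corstoch} with $x=d$, with probability at least $1-2de^{-d}$ we have $(M^i)^\top G^{-1}M^i\leq2K_1d$ for all $i$. On this event \eqref{lik} gives, for all $v$,
\begin{equation}\label{sandwich}
-\frac{K_1d}T\leq\frac{\mathcal L_i(a_i+v)-\mathcal L_i(a_i)}T\leq v^\top\wC_Tv+\frac{K_1d}T.
\end{equation}
Fix a deterministic level $\la_*>0$, put $t:=\la_*/(2\rho)$, and suppose that $\alpha\geq t\sqrt n$. Since $\|z\|_\infty\leq\sqrt n$, we have $\|a_i-tz\|_1=\|a_i\|_1-t\|z\|_2^2$ for $i\leq h$.

Let $\la\geq\la_*$, and let $\widehat a$ be the $i$th row of $\wA_{\rm L}(\la)$, where $i\leq h$. We compare $\widehat a$ with $a_i-tz$ in the Lasso objective. By \eqref{flat} and \eqref{sandwich},
\[
\|a_i\|_1-\|\widehat a\|_1\geq t\|z\|_2^2-\frac{t^2\rho\|z\|_2^2}\la-\frac{2K_1d}{T\la}\geq\frac{\la_*n}{8\rho}-\frac{2K_1d}{T\la_*}.
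\]
There is a constant $K_3$ such that the right side is at least $c\la_*d^2/T$ whenever $\la_*^2\geq K_3/d$. The same bound holds for the Dantzig row, whose $l_1$-norm is not larger. In both cases $\|\widehat a-a_i\|_2\geq d^{-1/2}(\|a_i\|_1-\|\widehat a\|_1)$. Summing over the $h\geq s/(4d)$ rows, we conclude that
\begin{equation}\label{large}
\inf_{\la\geq\la_*}\|\wA(\la)-A_0\|_2^2\geq c\,\frac{sd^2\la_*^2}{T^2}\qquad\text{if }\la_*^2\geq\frac{K_3}d\text{ and }\alpha\geq\frac{\la_*\sqrt n}{2\rho}.
\end{equation}

\medskip\noindent\emph{Step 3: the noise at high frequencies.} Let $m$ be an integer with $T\leq m\leq d/20$, and put $\delta:=T/m$. Divide $[0,T]$ into $m$ equal intervals. Let $\Pi$ be the projection in $\R^\cS$ onto the orthogonal complement of the $m$ averages of $X^\cS$ over these intervals.

Choose $\lfloor n/(2m)\rfloor$ disjoint groups of $2m$ coordinates in $\cS$. Each group is a $2m$-dimensional Ornstein-Uhlenbeck process with drift $I/2$. We apply Proposition \ref{propeig} to it, with $2m$ and $8m$ in the roles of $k$ and $n$. With probability at least $1-2e^{-8}$, the Gram matrix of the group has smallest eigenvalue at least $cT^2/m$. By Markov's inequality this holds for at least half of the groups with probability at least $0.99$.

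Let $\mathcal V\subset L^2[0,T]$ be any subspace of dimension $m$. In each of these groups, the squared distances of the paths from $\mathcal V$ sum to at least the sum of the $m$ smallest eigenvalues of the Gram matrix, hence to at least $cT^2$. Thus $\sum_{j\in\cS}\mathrm{dist}(X^j,\mathcal V)^2\geq cdT^2/m$. The infimum of the left side over $\mathcal V$ is the sum of the $n-m$ smallest eigenvalues of the submatrix $G_{\cS\cS}$. As $\Pi$ has rank at least $n-m$, it follows that
\[
\sigma^2:=\tr(\Pi G_{\cS\cS}\Pi)\geq cdT^2/m.
\]
Put $\Xi:=T(\ep_T)_{\cI\cS}\Pi$. The Brownian motions $W^i$, $i\in\cI$, are independent of $X^\cS$. Given $X^\cS$, the rows of $\Xi$ are therefore independent with law $\n(0,\Pi G_{\cS\cS}\Pi)$, and $\|\Xi\|_2^2$ has mean $n\sigma^2$ and variance at most $2n\sigma^4$. By Chebyshev's inequality, with probability at least $0.99-8/n$,
\begin{equation}\label{Xi}
\|\Xi\|_2\geq c_4\,dT/\sqrt m.
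\end{equation}

\medskip\noindent\emph{Step 4: the design at high frequencies.} Let $G_{\cdot\cS}$ consist of the columns of $G$ in $\cS$. We claim that, for fixed $\alpha$ and sufficiently large $\omega$, with probability at least $0.98$,
\begin{equation}\label{cross}
\|G_{\cdot\cS}\Pi\|_{\op}\leq K\delta^2d.
\end{equation}

We begin with the last $d-h$ rows. Let $P^\perp$ be the projection in $L^2[0,T]$ onto the functions with mean zero on each of the $m$ intervals, and define $\mathcal T:\R^{d-h}\to L^2[0,T]$ by $\mathcal Ta=P^\perp(a^\top Y)$. For every $w\in\R^\cS$ the function $(\Pi w)^\top X^\cS$ lies in the range of $P^\perp$. Hence the last $d-h$ rows of $G_{\cdot\cS}\Pi$ form a matrix of norm at most $\|\mathcal T\|_{\op}^2$.

The functions $P^\perp X^j$, $j>h$, are independent centred Gaussian elements with a common covariance operator $\Sigma$. Since $\E[(X^j_t-X^j_r)^2]\leq|t-r|$, we have $\tr\Sigma\leq T\delta=m\delta^2$. If $f$ is in the range of $P^\perp$, its primitive $F_t=\int_0^tf_r\,dr$ vanishes at the grid points, so $\|F\|_T\leq\delta\|f\|_T$. Integration by parts gives
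\[
\langle f,X^j\rangle_T=\frac12\langle F,X^j\rangle_T-\int_0^TF_t\,dW_t^j.
\]
The covariance operator of $X^j$ has norm at most $\int_\R e^{-|t|/2}dt=4$, so this variable has standard deviation at most $2\|F\|_T$. Thus $\|\Sigma\|_{\op}\leq4\delta^2$. The Chevet-Gordon inequality \cite{G85} states that
\[
\E\|\mathcal T\|_{\op}\leq\sqrt{\tr\Sigma}+\sqrt{(d-h)\|\Sigma\|_{\op}},
\]
and the right side is at most $3\delta\sqrt d$. Hence $\|\mathcal T\|_{\op}^2\leq K\delta^2d$ with probability at least $0.99$.

For the first $h$ rows we apply It\^o's formula to $R_t(X_t^\cS)^\top$. With $W^R=(W^1,\dots,W^h)^\top$ it gives
\begin{align*}
(I+\omega J)\int_0^TR_t(X^\cS_t)^\top dt={}&R_0(X_0^\cS)^\top-R_T(X_T^\cS)^\top-\Delta\int_0^TY_t(X_t^\cS)^\top dt\\
&+\int_0^TdW_t^R\,(X_t^\cS)^\top+\int_0^TR_t\,(dW_t^\cS)^\top.
\end{align*}
Since $C_\infty\leq\ka I$, the second moment of the right side stays bounded as $\omega\to\infty$. All singular values of $I+\omega J$ equal $\sqrt{1+\omega^2}$. For large $\omega$ the integral on the left therefore has norm at most $\delta^2d$ with probability at least $0.99$. This proves \eqref{cross}.

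\medskip\noindent\emph{Step 5: small $\la$ and conclusion.} Let $V$ consist of the rows of $\wA(\la)-A_0$ in $\cI$. Both estimators satisfy \eqref{constr}, so $\|VG_{\cdot\cS}\Pi+\Xi\|_2\leq T\la d$. If $\la\leq\la_1:=c_4/(2\sqrt m)$, then \eqref{Xi} and \eqref{cross} give $K\delta^2d\,\|V\|_2\geq c_4dT/(2\sqrt m)$. Therefore
\begin{equation}\label{small}
\inf_{0<\la\leq\la_1}\|\wA(\la)-A_0\|_2^2\geq c\,\frac{m^3}{T^2}.
\end{equation}
We now set
\[
c_0:=\frac12\min\Big\{\frac1{20},\frac{c_4^2}{4K_3}\Big\},\qquad m:=\big\lceil\max\{T,\ c_0(sd^2)^{1/4}\}\big\rceil.
\]
For large $d$ we have $T\leq m\leq2c_0d$. Thus Steps 3 and 4 apply, and $\la_1^2\geq K_3/d$. Also $\la_2:=\sqrt{\log d/T}$ satisfies $\la_2^2\geq K_3/d$. Choose $\alpha:=\max\{\la_1,\la_2\}\sqrt n/(2\rho)$, and then choose $\omega$ as in Step 4. All the events above hold together with probability at least $0.93-8/n-2de^{-d}\geq3/4$.

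Inequality \eqref{large} with $\la_*=\la_2$ is \eqref{las1}. Inequality \eqref{large} with $\la_*=\la_1$, combined with \eqref{small} and $m^4\geq c_0^4sd^2$, gives
\[
\inf_{\la>0}\|\wA(\la)-A_0\|_2^2\geq\frac c{T^2}\min\Big\{\frac{sd^2}m,\ m^3\Big\}\geq c\,\frac{sd}{T^2}\cdot\frac dm.
\]
Since $m\leq2\max\{T,(sd^2)^{1/4}\}$, this proves \eqref{las2}.

\end{document}
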